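# Bandwidth and the Condition-Number Exponent of Scheduled Least Squares with a Sparse Inverse Gram Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributed least squares algorithm of Liu and Martinez updates at most $k$ unknowns per outer iteration, where $k$ is set by the network bandwidth. We ask how the best achievable dependence on the condition number $\kappa$ of the coefficient matrix $A$ changes with $k$. We assume that inner loops are solved exactly and that $(A^\top A)^{-1}$ is supported on a known graph $\Gamma$. For fixed $\Gamma$ and $k$ and large $\kappa$, the answer is governed by the block number $\beta$ of $\Gamma$, a measure of local connectivity. If $k\le\beta/4$, every schedule needs order $\kappa^2$ outer iterations to halve the error in the worst case. If $k\ge3\beta$, a periodic schedule that depends only on $\Gamma$ needs $O(\kappa)$. Infinitely many exponents occur between these regimes: for every integer $j\ge1$, there are a graph and a bandwidth for which the optimal order is exactly $\kappa^{2-2^{1-j}}$.

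*Keywords:* Distributed algorithm, least squares solutions, scheduling, alternating projections, block number.

## 1. Introduction

A network that solves large linear algebraic equations (LAEs) $Ax=b$ with short messages can work on only a few unknowns at a time. In the algorithm of Liu and Martinez [1], a scheduling sequence selects at most $k$ unknowns, and a consensus loop minimizes the residual over them. Every periodic sequence that visits all unknowns converges to the least squares (LS) solution. With $k=1$, the number of outer iterations can grow like $\kappa^2$, where $\kappa$ is the condition number of $A$.

This work asks how large $k$ must be before scheduling can lower the exponent 2, and which exponents are possible. Without structure on $A$, no $k$ smaller than the number of unknowns helps. We therefore study matrices for which $(A^\top A)^{-1}$ is sparse. Regression problems whose features follow a Gaussian graphical model have this property approximately.

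*Literature review:* The inner loop of [1] is the solver of [2]. Finding the schedules and the properties of $A$ that give fast convergence is proposed as a research direction in [1]. The later work [3] uses a single loop with a small step size and a cyclic schedule over a partition of the unknowns.

The outer loop of [1] is a subspace correction method, whose rate for a given list of subspaces is characterized in [4]. Work on coordinate updates compares cyclic and random orders [5], compares partitions with random subsets [6], or selects blocks from the sparsity of $A^\top A$ itself [7]. Sparsity of the inverse is exploited by cyclic fitting algorithms for graphical models [8], and approximate sparsity by iterative interpolation methods [9]. We know of no published characterization of the bandwidth at which the optimal exponent drops below 2.

Our graph-theoretic tools are the block number [10, 11], the tree decompositions of [12], and elimination orders of the kind studied in [13, 11]. The successive generic choices in the proof of Theorem 3 are modeled on the construction of orthogonal representations in [14]. The repeated square roots in Theorem 2 resemble Sturm's error bounds for linear matrix inequalities [15].

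*Statement of contributions:* Suppose that inner loops are exact and that $(A^\top A)^{-1}$ is supported on a fixed graph $\Gamma$ with block number $\beta$. We bound the worst-case number of outer iterations needed to halve the error as $\kappa\to\infty$.

- If $k\ge3\beta$, an explicit periodic schedule needs $O(\kappa)$ iterations, whatever the vertex degrees (Theorem 1). If $k\le\beta/4$, every schedule needs order $\kappa^2$ iterations, even one chosen with full knowledge of the data (Theorem 3). This locates the critical bandwidth within an absolute constant factor for every graph.
- If $\Gamma$ can be peeled in $j$ rounds with bandwidth $k$, as defined in Section 3, then $O(\kappa^{2-2^{1-j}})$ iterations suffice (Theorem 2). For every $j$, this order is optimal for some graph and bandwidth (Theorem 4).

The constants depend on the graph, and are polynomial in its size for the upper bounds. The lower bounds concern the iteration of [1], not methods with momentum.

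Section 2 formulates the problem, Section 3 constructs the schedules, and Section 4 proves the bounds. Section 5 gives examples, and Section 6 concludes.

*Notation.* Let $\mathsf N:=\{1,\dots,n\}$, and let $\Gamma$ be a graph on $\mathsf N$, unrelated to the communication graph. Two vertices *touch* if they are equal or adjacent, and two sets touch if some pair of their elements does. A symmetric matrix *fits* $\Gamma$ if its entries vanish at all non-touching pairs. A *separation* is a pair $(X,Y)$ with $X\cup Y=\mathsf N$ and no edge between $X\setminus Y$ and $Y\setminus X$. Its order is $|X\cap Y|$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants independent of $\kappa$ and refer to large $\kappa$.

## 2. Motivation and problem formulation

Let $A\in\mathbb R^{m\times n}$ have full column rank and columns $a_i$, and let $x^*$ be the LS solution of $Ax=b$. Write $\mathcal P_S$ for the orthogonal projection onto $\mathcal U_S:=\operatorname{span}\{a_i:i\in S\}$.

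A *window* is a subset of $\mathsf N$ with at most $k$ elements. In [1], $k=\lfloor n^*/2\rfloor$ for messages of size $n^*$. A *schedule* is a sequence of windows $\Omega(t)$. With exact inner loops, the error $v(t):=A(x(t)-x^*)$ obeys [1, proof of Theorem 1]

$$v(t)=(I-\mathcal P_{\Omega(t)})\,v(t-1).\tag{1}$$

**Assumption 1.** The matrix $(A^\top A)^{-1}$ fits $\Gamma$, and $\sigma_{\max}(A)/\sigma_{\min}(A)\le\kappa$.

**Problem 1** (Optimal exponent). *Let $T(\Gamma,k,\kappa)$ be the least $T$ for which some schedule guarantees $\|v(T)\|\le\frac12\|v(0)\|$ for all $A$ satisfying Assumption 1 and all initial errors. Determine the growth of $T(\Gamma,k,\kappa)$ in $\kappa$.*

Let $\hat a_i$ be the columns of $A(A^\top A)^{-1}$, and let $\mathcal R_S$ be the orthogonal projection onto $\mathcal V_S:=\operatorname{span}\{\hat a_i:i\in S\}$. The families $(a_i)$ and $(\hat a_i)$ are dual bases of $\operatorname{im}(A)$, and the second has Gram matrix $(A^\top A)^{-1}$. Hence, on $\operatorname{im}(A)$,

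$$\mathcal P_S+\mathcal R_{\mathsf N\setminus S}=I,\qquad \mathcal V_S\perp\mathcal V_{S'}\ \text{ if $S$ and $S'$ do not touch}.\tag{2}$$

For the upper bounds, we scale $A$ so that $\sigma_{\min}(A)=1$. Then $\|a_i\|\le\kappa$ and $\|\hat a_i\|\le1$.

The following standard estimates reduce Problem 1 to asking how much of a vector a single window can detect.

**Lemma 1.**

1. *Suppose a list of $\ell$ windows satisfies $\max_\Omega\|\mathcal P_\Omega v\|^2\ge\theta\|v\|^2$ for all $v\in\operatorname{im}(A)$, where $\theta>0$. Repeating the list halves the error within $3\ell^2/\theta$ iterations.*
2. *If $\|\mathcal P_\Omega v(0)\|\le\delta\|v(0)\|$ for every window $\Omega$, then every schedule satisfies $\|v(T)\|\ge(1-\delta\sqrt T)\|v(0)\|$.*

*Proof.* Put $d_t:=\mathcal P_{\Omega(t)}v(t-1)$, so that $\sum_{t\le T}\|d_t\|^2=\|v(0)\|^2-\|v(T)\|^2$. Since $\mathcal P_{\Omega(t)}v(t)=0$, for $t\le\ell$ we have

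$$\|\mathcal P_{\Omega(t)}v(0)\|^2\le\|v(0)-v(t)\|^2\le\ell\big(\|v(0)\|^2-\|v(\ell)\|^2\big).$$

Each pass thus multiplies the squared error by at most $1-\theta/\ell$, which proves the first statement. The second follows from

$$\|v(0)\|^2-\langle v(0),v(T)\rangle=\sum_{t\le T}\langle\mathcal P_{\Omega(t)}v(0),d_t\rangle\le\delta\sqrt T\,\|v(0)\|^2.\qquad\square$$

Singleton windows satisfy the first hypothesis with $\theta=1/(n\kappa^2)$. Hence $T(\Gamma,k,\kappa)\le3n^3\kappa^2$ for every graph.

## 3. The scheduling sequences

The *block number* $\beta=\beta(\Gamma)$ is the largest $q$ for which $\Gamma$ has a set of at least $q$ vertices, no two of which can be separated by deleting fewer than $q$ other vertices [10, 11]. We construct two schedules, both of which depend only on $\Gamma$.

*Schedule I.* By [12, Theorem 1.2], $\Gamma$ has a tree decomposition with the following properties.

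- For each tree edge $e$, the intersection $S_e$ of its two bags has at most $\beta$ elements.
- For each bag $W$ and each separation $(X,Y)$ of order at most $\beta$, either $|X\cap W|\le\beta$ or $|Y\cap W|\le\beta$.

After merging adjacent bags that are nested, there are at most $n$ bags.

Fix a bag $W$. Call $z\in W$ *peripheral* if $z\in X\setminus Y$ for some separation of order at most $\beta$ with $|X\cap W|\le\beta$. Choose one such separation and put

$$\Omega_z:=(X\cap W)\cup(X\cap Y).$$

Let $Z$ consist of the other vertices of $W$. By the second property, no two vertices of $Z$ can be separated by deleting at most $\beta$ vertices. Therefore $|Z|\le\beta$.

The *basic sets* of $W$ are $Z$ and the sets $\Omega_z$. For every bag, list each basic set $\Omega$, together with each union $\Omega\cup S_e$ for $e$ incident with that bag. The list contains at most $6n^2$ sets, each of size at most $3\beta$. Schedule I repeats this list.

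*Schedule II.* We say that $\Gamma$ *can be peeled in $j$ rounds* with bandwidth $k$ if there is a partition $\mathsf N=Y_1\cup\dots\cup Y_j$ with the following property. Each $z\in Y_q$ belongs to a window $\Omega_z$ such that every component of $\Gamma-\Omega_z$ adjacent to $z$ lies in $Y_1\cup\dots\cup Y_{q-1}$. Schedule II repeats these $n$ windows in any fixed order.

By Menger's theorem, such a partition exists for some $j$ exactly when $k$ is at least the $\infty$-admissibility of $\Gamma$, as defined in [11]. This number is at most $2\beta$ [11, Theorem 3].

## 4. Convergence analysis

### 4.1. Convergence guarantees for the two schedules

**Theorem 1.** *If $k\ge3\beta(\Gamma)$, then under Assumption 1, Schedule I halves the error of (1) within $324\,n^8\kappa$ iterations.*

*Proof.* Let $v\in\operatorname{im}(A)$ be a unit vector, and let $\delta$ be the maximum of $\|\mathcal P_\Omega v\|$ over the list.

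For a bag $W$ and an incident tree edge $e$, let $C_{W,e}$ be the set of vertices that occur only in bags beyond $e$. These sets partition $\mathsf N\setminus W$ and do not touch each other. By (2),

$$\mathcal P_W=I-\sum_e\mathcal R_{C_{W,e}}.\tag{3}$$

For an edge $e=WW'$, the sets $C_{W,e}$ and $C_{W',e}$ partition $\mathsf N\setminus S_e$ and do not touch. Their projections therefore sum to at most $I$. A tree has one more node than it has edges, so summing (3) over the bags gives

$$1\le\sum_W\|\mathcal P_Wv\|^2.\tag{4}$$

Fix $W$ and put $w:=\mathcal P_Wv$. Let $\Omega$ be a basic set of $W$, and let $e=WW'$. The vector $v-\mathcal P_{\Omega\cup S_e}v$ is the sum of a vector in $\mathcal V_{C_{W,e}\setminus\Omega}$ and a vector in $\mathcal V_{C_{W',e}\setminus\Omega}$. The map $\mathcal P_\Omega\mathcal R_{C_{W,e}}$ annihilates both. Hence $\|\mathcal P_\Omega\mathcal R_{C_{W,e}}v\|\le\delta$, and (3) yields

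$$\|\mathcal P_\Omega w\|\le n\delta\quad\text{for every basic set }\Omega.\tag{5}$$

Write $w=\sum_{i\in W}y_ia_i$. Let $z$ be peripheral with separation $(X,Y)$, and put $S:=X\cap Y$. Split $w=w_1+w_2$, where $w_1$ contains the terms indexed by $X\setminus Y$. Then $w_1\in\mathcal U_{\Omega_z}$ and $w_2\in\mathcal U_Y$.

The vector $w_2-\mathcal P_Sw_2$ lies in the orthogonal sum $\mathcal V_{X\setminus Y}\oplus\mathcal V_{Y\setminus X}$. It also lies in $\mathcal U_Y$, which is orthogonal to $\mathcal V_{X\setminus Y}$. It therefore belongs to $\mathcal V_{Y\setminus X}$, which is orthogonal to $\mathcal U_{\Omega_z}$. Thus $\mathcal P_{\Omega_z}w=w_1+\mathcal P_Sw_2$. Since $z\notin S$,

$$|y_z|=|\langle\hat a_z,\mathcal P_{\Omega_z}w\rangle|\le n\delta.$$

Also $z\in\Omega_z$, so (5) gives $|\langle a_z,(I-\mathcal P_Z)w\rangle|\le2\kappa n\delta$. Consequently,

$$\|w\|^2=\|\mathcal P_Zw\|^2+\sum_{z\in W\setminus Z}y_z\langle a_z,(I-\mathcal P_Z)w\rangle\le3n^3\kappa\delta^2.$$

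By (4), $\delta^2\ge1/(3n^4\kappa)$. Apply Lemma 1 with $\ell\le6n^2$. $\square$

**Theorem 2.** *If $\Gamma$ can be peeled in $j$ rounds with bandwidth $k$, then under Assumption 1, Schedule II halves the error of (1) within $5n^2(2n\kappa)^{2-2^{1-j}}$ iterations.*

*Proof.* Let $v=\sum_iy_ia_i$ be a unit vector, and put

$$\delta:=\max_z\|\mathcal P_{\Omega_z}v\|,\qquad\gamma:=2n\kappa\delta,\qquad\omega:=\frac1{2n\kappa}.$$

Since $i\in\Omega_i$, we have $|\langle a_i,v\rangle|\le\kappa\delta$ for all $i$. Let $\xi_q$ be the maximum of $|y_i|$ over $Y_1\cup\dots\cup Y_q$, with $\xi_0:=0$.

Take $z\in Y_q$, and let $D$ be the union of the components of $\Gamma-\Omega_z$ adjacent to $z$. Write

$$v-\mathcal P_{\Omega_z}v=\sum_{i\notin\Omega_z}h_i\hat a_i,\qquad|h_i|=|\langle a_i,v-\mathcal P_{\Omega_z}v\rangle|\le2\kappa\delta.$$

By (2), $\mathcal R_Dv=\sum_{i\in D}h_i\hat a_i$. Therefore $\|\mathcal R_Dv\|^2=\sum_{i\in D}h_iy_i\le\gamma\xi_{q-1}$. The remaining components do not touch $z$, so

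$$|y_z|=|\langle\hat a_z,v\rangle|\le\delta+\sqrt{\gamma\xi_{q-1}}.$$

As $\delta=\gamma\omega$ and $\omega<1$, induction gives $\xi_q\le3\gamma\omega^{2^{1-q}}$. Finally,

$$1=\sum_iy_i\langle a_i,v\rangle\le\tfrac12\gamma\xi_j\le\tfrac32\gamma^2\omega^{2^{1-j}}.$$

Hence $\delta^2\ge\frac23\omega^{2-2^{1-j}}$. Apply Lemma 1 with $\ell=n$. $\square$

### 4.2. When no schedule lowers the exponent

Both lower bounds use an error that has, for each window, a nearby vector which that window cannot detect.

**Lemma 2.** *Fix $\Gamma$, $k$ and $\alpha\in[0,2)$. Suppose that for all large $\kappa$ there are a matrix $Q_0\succeq0$ fitting $\Gamma$ and, for every window $\Omega$ including $\emptyset$, a vector $h_\Omega$ vanishing on $\Omega$, such that*

$$\|Q_0\|,\|h_\Omega\|\lesssim1,\qquad h_\emptyset^\top Q_0h_\emptyset\gtrsim\kappa^{-\alpha},\qquad(h_\Omega-h_\emptyset)^\top Q_0(h_\Omega-h_\emptyset)\lesssim\kappa^{-2}.$$

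*Then $T(\Gamma,k,\kappa)\gtrsim\kappa^{2-\alpha}$. The bound also holds for schedules that depend on the data and the initial error.*

*Proof.* Put $Q:=Q_0+2\|Q_0\|\kappa^{-2}I$ and $A:=Q^{-1/2}$. Assumption 1 holds for $\kappa^2\ge2$. Take $v(0):=Q^{1/2}h_\emptyset$. Since $A^\top Q^{1/2}h_\Omega=h_\Omega$ vanishes on $\Omega$, we have $\mathcal P_\Omega Q^{1/2}h_\Omega=0$. Hence

$$\|\mathcal P_\Omega v(0)\|^2\le(h_\Omega-h_\emptyset)^\top Q(h_\Omega-h_\emptyset)\lesssim\kappa^{\alpha-2}\|v(0)\|^2.$$

Apply the second statement of Lemma 1. $\square$

For example, let $\Gamma$ be complete and $k<n$. Taking $Q_0=\mathbf 1\mathbf 1^\top$ and $h_\Omega=e_i$ for any $i\notin\Omega$ gives the exponent 2. The next theorem obtains the same conclusion from connectivity alone.

**Theorem 3.** *If $4k\le\beta(\Gamma)$, then $T(\Gamma,k,\kappa)\asymp\kappa^2$. The lower bound also holds for schedules that depend on the data and the initial error.*

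*Proof.* Choose vertices $z_0,\dots,z_k$ from a set attaining $\beta$. Let $J$ be the set of all other vertices, and let $N_p$ be the set of neighbors of $z_p$ in $J$. Call $p,q$ *distant* if $z_p$ and $z_q$ do not touch. By Menger's theorem, a distant pair is joined by at least $4k-(k-1)$ internally disjoint paths with interiors in $J$.

There is a matrix $R\succ0$ fitting $\Gamma[J]$ such that

$$\operatorname{rank}(R^{-1})_{N_p,N_q}\ge3k\quad\text{for all distant }p,q.\tag{6}$$

For one pair, take the identity plus the Laplacians of the interiors of the paths. The submatrix of $R^{-1}$ indexed by their first and last vertices is then diagonal and invertible. Its determinant is thus a nonzero rational function of $R$, so a generic $R$ works for all pairs.

Let $W=[w_0\ \cdots\ w_k]$, where $w_p\in\mathbb R^J$ is supported on $N_p$. For $c\in\mathbb R^{k+1}$, define $h(c)\in\mathbb R^n$ to equal $c$ on $z_0,\dots,z_k$ and $-R^{-1}Wc$ on $J$. Let $F_\Omega(W)$ be the matrix of the map $c\mapsto h(c)_\Omega$. We choose $W$ so that the following hold for all $q$ and all windows $\Omega$.

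- (a) $w_q^\top R^{-1}w_p=0$ for all $p<q$ distant from $q$.
- (b) The vectors $(R^{-1}w_p)_{N_q}$, for $p<q$ distant from $q$, are linearly independent modulo $E_{q,\Omega}:=\operatorname{span}\{(R^{-1}e_i)_{N_q}:i\in\Omega\cap J\}$.
- (c) The rank of $F_\Omega(W)$ is the largest possible over all $W$ with the given supports.

Choose the columns in order. Condition (a) confines $w_p$ to a subspace $K_p\subseteq\mathbb R^{N_p}$ of codimension at most $p$. For distant $q>p$, (6) shows that the image of $K_p$ under $w\mapsto(R^{-1}w)_{N_q}$ has dimension at least $3k-p>k+p$. To maintain (b), we must avoid a subspace of dimension at most $k+p$. A generic $w_p\in K_p$ does so.

For (c), fix a largest minor of $F_\Omega$ that is not identically zero. We keep it a nonzero polynomial in the columns not yet chosen. It depends on $w_p$ only through inner products with $E_{p,\Omega}$. By (b) for the index $p$, these inner products take the same values on $K_p$ as on all of $\mathbb R^{N_p}$. A generic $w_p\in K_p$ therefore keeps the polynomial nonzero. There are finitely many conditions, so the choice is possible.

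Each $F_\Omega(W)$ has at most $k$ rows and hence a null vector $c_\Omega\ne0$. Choose $\xi\in\mathbb R^{k+1}$ with $\xi^\top c_\Omega\ne0$ for every window. By (b), we can perturb the columns successively, by amounts that tend to zero with $\epsilon$, so that

$$w_q^\top R^{-1}w_p=-\epsilon\,\xi_p\xi_q\quad\text{for all distant }p,q.\tag{7}$$

By (c), the rank of each $F_\Omega$ is locally constant, so $c_\Omega$ can be continued continuously as a null vector. Fix a small $\epsilon>0$, and rescale the perturbed null vectors so that $\xi^\top c_\Omega=1$. Define

$$Q_0:=\begin{bmatrix}W^\top R^{-1}W+\epsilon\xi\xi^\top&W^\top\\W&R\end{bmatrix}.$$

This matrix fits $\Gamma$ by (7). It is positive semidefinite because the Schur complement of $R$ is $\epsilon\xi\xi^\top$. Moreover, $h(c)^\top Q_0h(c)=\epsilon(\xi^\top c)^2$. Lemma 2 now applies with $h_\Omega:=h(c_\Omega)$ and $\alpha=0$. Singleton windows give the matching upper bound. $\square$

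Theorems 1 and 3 together give a dichotomy for classes of graphs.

**Corollary 1.** *For any class of graphs, the following are equivalent.*

1. *For some $k$, every $\Gamma$ in the class has $T(\Gamma,k,\kappa)=o(\kappa^2)$.*
2. *For some $k$, every $\Gamma$ in the class has $T(\Gamma,k,\kappa)=O(\kappa)$.*
3. *The class has bounded block number.*

### 4.3. Intermediate exponents

For an individual graph and bandwidth, there is no such dichotomy. Every square root lost in the proof of Theorem 2 can be necessary.

**Theorem 4.** *For every integer $j\ge1$, there are a graph $\Gamma$ and a bandwidth $k$ such that*

$$T(\Gamma,k,\kappa)\asymp\kappa^{2-2^{1-j}}.$$

*The lower bound also holds for schedules that depend on the data and the initial error.*

*Proof.* We first work on a base graph $\Gamma_0$, with windows of size at most 9 and several coordinates at each vertex. The last step converts this into an ordinary instance.

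*Step 1: The base graph.* Take a rooted tree with $j$ levels in which every non-leaf node has ten children. Give each node a *mesh*: a family of at least 19 disjoint paths, called *wires*, every two of which are joined by an edge.

For each node $q$ with parent $p$, add a *hub* $z_q$ and a set $S_q$ of eight *ports*. Join the hub to 19 wires in the mesh of $q$. Join each port to four wires in the mesh of $q$ and four in the mesh of $p$. Each join is a single edge. Use enough wires, of sufficient length, that no wire serves two ports or hubs and each wire vertex has degree at most 3.

The graph $\Gamma_0$ can be peeled in $j$ rounds with bandwidth 9. The first round contains the wire vertices and ports, with their closed neighborhoods as windows. The later rounds contain the hubs, one level at a time starting from the deepest, with windows $S_q\cup\{z_q\}$.

*Step 2: Connected sets that avoid a window.* A window $\Omega$ *cuts* $q$ if it contains at least seven ports of $S_q$. It cuts at most one node. If it cuts $q$, its *regions* are the two subtrees obtained by deleting the edge from $q$ to its parent. Otherwise, its only region is the whole tree.

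If $\Omega$ does not cut $q$, it misses $f\ge2$ ports of $S_q$ and has at most $f+1$ vertices outside $S_q$. This gives two facts.

- (F1) Some port in $S_q\setminus\Omega$ has at most one of its eight wires met by $\Omega$. Indeed, $f+1<2f$.
- (F2) If neither $\Omega$ nor $\Omega'$ cuts $q$, some port of $S_q$ outside $\Omega\cap\Omega'$ has a wire avoiding $\Omega\cup\Omega'$ in each of its two meshes. Indeed, if $f\ge f'$, the two windows meet at most $2f+2<4f$ wires.

A *piece* is a pair $c=(\Omega,\tau)$ consisting of a window and one of its regions. Let $C_c$ consist of:

- the wires that avoid $\Omega$ in the meshes of $\tau$;
- the hubs $z_q\notin\Omega$ with $q\in\tau$;
- the ports in $S_q\setminus\Omega$, for $q$ and its parent both in $\tau$, that have a wire avoiding $\Omega$.

This set avoids $\Omega$ and is connected by (F1).

Every non-leaf $p\in\tau$ has a child $q=q(c,p)\in\tau$ with $z_q\notin\Omega$, since $\Omega$ excludes at most nine children. Fix such a child and a port $s=s(c,p)\in S_q$ as in (F1). Both $z_q$ and $s$ belong to $C_c$.

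*Step 3: Coupling matrices.* Let $\mathcal E:=\bigoplus_c\mathbb R^{C_c}$, with the coordinate $(c,i)$ placed at the vertex $i$. A symmetric matrix on $\mathcal E$ *fits* $\Gamma_0$ if it couples only coordinates placed at touching vertices.

Let $L$ be the direct sum of the Laplacians of the graphs $\Gamma_0[C_c]$. Its kernel consists of the vectors $h=\sum_c\sigma_c\mathbf 1_c$, where $\mathbf 1_c$ is the all-ones vector of the summand $c$. For such $h$, define

$$\lambda_p(h):=\sum_{c=(\Omega,\tau):\ p\in\tau}\sigma_c.$$

We claim that for each node $p$, there is a matrix $M_p$ fitting $\Gamma_0$ with the following properties on $\ker L$.

- (P1) $h^\top M_ph=\lambda_p(h)^2$.
- (P2) If $p$ is not a leaf, $M_ph$ is a linear function of $\lambda_p(h)$ and of the values $\lambda_q(h)$ at the children $q$ of $p$.

We construct the block of $M_p$ indexed by $c=(\Omega,\tau)$ and $c'=(\Omega',\tau')$, and use its transpose for $(c',c)$. Call a wire *clean* if it avoids $\Omega\cup\Omega'$. Every mesh has a clean wire, because $|\Omega\cup\Omega'|\le18$.

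Let $p$ be a leaf. If $p\in\tau\cap\tau'$, put a single entry 1 at position $(i,i)$, where $i$ lies on a clean wire of its mesh. Otherwise use the zero block. This gives (P1).

Let $p$ be a non-leaf. Put $r_{cc'}:=0$ if $p\notin\tau$. Otherwise, with $q=q(c,p)$ and $s=s(c,p)$, put

$$r_{cc'}:=[p\in\tau']\,e_s+[q\in\tau']\,(e_{z_q}-e_s)\in\mathbb R^{C_c},$$

where the brackets are indicators. We seek a block supported on touching pairs, with row sums $r_{cc'}$ and column sums $r_{c'c}$. These two vectors have the same total, namely $[p\in\tau\cap\tau']$.

Form the bipartite graph between disjoint copies of $C_c$ and $C_{c'}$ whose edges are the touching pairs. On a connected bipartite graph, any row and column sums with equal totals are attained by real edge weights, as one sees by removing leaves from a spanning tree. It therefore suffices to show that both supports lie in one component.

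Both copies of all clean wires in the meshes of the subtree $\tau\cap\tau'$ lie in one component. Within a mesh, this holds because the wires are pairwise joined. Between adjacent meshes, (F2) supplies a connecting port in $C_c$ or $C_{c'}$. Each vertex in the support of $r_{cc'}$ is adjacent to one of these clean wires:

- The hub $z_q$ is in the support only if $q\in\tau\cap\tau'$. One of its 19 wires is clean.
- The port $s$ is in the support only if exactly one of $p,q$ belongs to $\tau'$. Then $\Omega'$ cuts $q$ and meets at most two wires. The window $\Omega$ meets at most one wire of $s$. Thus $s$ has a clean wire in each of its two meshes, and one of these meshes belongs to $\tau\cap\tau'$.

The same argument applies to $r_{c'c}$, so the block exists. For $c=c'$, we average it with its transpose.

The $c$-component of $M_ph$ is now $\lambda_p(h)e_s+\lambda_q(h)(e_{z_q}-e_s)$ if $p\in\tau$, and zero otherwise. This proves (P1) and (P2).

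*Step 4: The scales.* Assign a weight $\epsilon_p>0$ to each node, with a common value $\epsilon$ at the leaves. Let $\mu$ be the least positive eigenvalue of $L$, and put $M:=\sum_p\epsilon_pM_p$. By (P2), there is a constant $\Lambda>0$, independent of the weights, such that for $h\in\ker L$,

$$\frac2\mu\|Mh\|^2\le\frac\Lambda2\Big(\sum_p\epsilon_p^2\lambda_p(h)^2+\sum_{q\ne\mathrm{root}}\epsilon_{\mathrm{parent}(q)}^2\lambda_q(h)^2+\epsilon^2\|h\|^2\Big).\tag{8}$$

For a node $p$ at level $i$, with the root at level 1, choose $\epsilon_p:=\Lambda^{-1}\kappa^{-2^{i-j}}$. Then $\Lambda\epsilon_p\le1$ and $\epsilon_q=\Lambda\epsilon_{\mathrm{parent}(q)}^2$. By (P1), the right side of (8) is at most $h^\top Mh+\Lambda\epsilon^2\|h\|^2$.

Define $Q_*:=L+M+\Lambda\epsilon^2I$. For large $\kappa$, we have $\|M\|\le\mu/2$. For $h\in\ker L$ and $u\perp\ker L$, it follows that

$$(h+u)^\top Q_*(h+u)\ge\frac\mu2\|u\|^2-2\|u\|\,\|Mh\|+\frac2\mu\|Mh\|^2\ge0.$$

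Thus $Q_*\succeq0$.

Let $g_\Omega$ be the sum of the vectors $\mathbf 1_c$ over the pieces of $\Omega$. It vanishes at all coordinates placed in $\Omega$. The regions of $\Omega$ partition the tree, so $\lambda_p(g_\Omega)=1$ for every $p$. By (P1),

$$g_\emptyset^\top Q_*g_\emptyset\gtrsim\kappa^{-2^{1-j}},\qquad(g_\Omega-g_\emptyset)^\top Q_*(g_\Omega-g_\emptyset)=\Lambda\epsilon^2\|g_\Omega-g_\emptyset\|^2\lesssim\kappa^{-2}.\tag{9}$$

*Step 5: Scalar unknowns.* Let $r$ be the number of pieces, so that each vertex $i$ carries $r_i\le r$ coordinates. Put $t:=10r$ and $k:=9t$. Obtain $\Gamma$ by replacing each vertex of $\Gamma_0$ with a clique of $t$ twins, and each edge with a complete join.

Replacing vertices by their twins in Step 1 shows that $\Gamma$ can be peeled in $j$ rounds with bandwidth $k$. Theorem 2 gives the upper bound.

For the lower bound, choose Vandermonde matrices $\Phi_i\in\mathbb R^{r_i\times t}$ in which any $r_i$ columns are independent. Put $\Phi:=\bigoplus_i\Phi_i$ and $Q_0:=\Phi^\top Q_*\Phi$. This matrix is positive semidefinite, fits $\Gamma$, and is bounded as $\kappa\to\infty$.

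For a window $\Omega$ of $\Gamma$, let $\bar\Omega$ consist of the base vertices with more than $9r$ twins in $\Omega$. Since $|\Omega|\le90r$, we have $|\bar\Omega|\le9$. Every other base vertex has at least $r$ twins outside $\Omega$. Hence there is a vector $h_\Omega$, independent of $\kappa$ and vanishing on $\Omega$, with $\Phi h_\Omega=g_{\bar\Omega}$. By (9), Lemma 2 applies with $\alpha=2^{1-j}$. $\square$

## 5. Examples

*Local and global features.* Let $\Gamma$ be a square grid together with $p$ vertices adjacent to all other vertices. It contains a clique of size $p+1$, so $\beta\ge p+1$. Each vertex of a set attaining $\beta$ has degree at least $\beta-1$ [11, Section 2], and only $p$ vertices have degree above $p+4$. Hence $\beta\le p+5$. Whatever the size of the grid, bandwidth $3p+15$ gives $O(\kappa)$ iterations, while bandwidth at most $(p+1)/4$ requires order $\kappa^2$.

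*Planar dependence.* Planar graphs have unbounded block number [11, Section 4]. By Corollary 1, no fixed bandwidth lowers the exponent on all of them, although they have fewer than $3n$ edges.

*Sampled data.* The upper bounds do not require exact sparsity. With $H=A^\top A$ and $g=A^\top v$, the hypothesis of the first statement of Lemma 1 reads

$$\max_\Omega\ g_\Omega^\top(H_{\Omega,\Omega})^{-1}g_\Omega\ge\theta\,g^\top H^{-1}g\quad\text{for all }g\in\mathbb R^n.$$

If $cH\preceq\tilde H\preceq\rho cH$ for some $c>0$, the same inequality holds for $\tilde H$ with $\theta/\rho$. Theorems 1 and 2 therefore apply to any $\tilde A$ with $\tilde A^\top\tilde A=\tilde H$, with bounds multiplied by $\rho$.

In particular, let $\tilde A$ have $m\ge16n$ independent rows distributed as $\mathcal N(0,H)$. The Gaussian singular value bounds of [16, Theorem II.13] give $\rho=9$ with probability at least $1-2e^{-m/32}$, even though $\tilde H^{-1}$ is dense.

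## 6. Discussion and conclusion

For exact inner loops and a known sparsity graph of $(A^\top A)^{-1}$, the block number determines, within a constant factor, the bandwidth at which scheduling lowers the condition-number exponent. At bandwidth at most $\beta/4$ the exponent is 2, and at bandwidth at least $3\beta$ it is at most 1. In between, each of the values $3/2,\,7/4,\,15/8,\dots$ is optimal for some graph and bandwidth.

Several questions remain open. We do not determine the exponent for every graph in the intermediate range, nor whether other values between 1 and 2 occur. The bandwidth in Theorem 4 grows with $j$, and it would be interesting to know whether one fixed bandwidth already admits infinitely many exponents. Finally, the powers of $n$ in Theorems 1 and 2 have not been optimized, and the cost of approximate inner loops for these schedules is not analyzed here.
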